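\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{col}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\lnorm}[1]{\|#1\|_{\mathcal{L}}}

\title{Cold Start in Coupled Completion with Full-Rank Blocks:\\
An Integer Criterion for One Three-Way Tensor,\\ Undecidability for Many}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cold start for coupled matrices and tensors. The indices of each mode are split into cohorts, some blocks are observed, and we must predict a block in which no entry is observed. We assume a coupled Tucker model in which every block has the full multilinear rank of its array. The ranks are unknown, and the cores need not be generic. For one three-way tensor with side matrices, each coupled on a single mode, we prove that a tensor block is determined at all ranks if and only if its incidence vector is an integer combination of those of the observed blocks. When this holds, a randomized algorithm recovers the block from exact data in polynomially many arithmetic operations. For noisy data, a semidefinite program of polynomial size for each fixed pattern has error linear in the noise. Its constant depends only on the pattern and on a known bound on the imbalance between cohorts and between arrays. When the criterion fails, every estimator has constant relative error on a model of rank two. For an unbounded number of three-way tensors coupled on one mode, we prove that it is undecidable whether a block is determined at all ranks.
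\end{abstract}

\section{Introduction}
Low-rank models of matrices and tensors are a standard tool for imputing missing values. They are least reliable under \emph{cold start}, when a whole group of users has no records, or a combination of user group, item group and location group has never occurred. The usual remedy is to couple the tensor with other data that share its modes \citep{singh2008,acar2011}.

\citet{wym} began from this problem and introduced convex coupled norms for a three-way tensor with side matrices. Their method needs no ranks as input and has no spurious local optima, and they proposed extending it to several tensors. Their risk bounds, however, concern a random split of the entries into training and test sets. They do not cover a block that is absent from the training data by design. This leaves the motivating question open: \emph{which cold blocks does coupling determine, and can a convex method that is not given the ranks recover them?}

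We answer this question when data are observed in whole blocks and every block has the full multilinear rank of its array. For rank one, a block is determined when it can be written as a product of integer powers of observed blocks. For higher ranks the unknown scalars become matrices, which do not commute, so there is no evident reason for this rule to survive. We show that it survives exactly for one three-way tensor with side matrices. For many coupled tensors it fails, and no computable rule can replace it.

Under the full-rank assumption, we make the following contributions.
\begin{itemize}
\item For one three-way tensor with side matrices, each coupled on a single mode, we give a necessary and sufficient condition for a cold tensor block to be determined at all ranks. It can be checked in polynomial time (Theorem~\ref{thm:main}).
\item When the condition holds, we recover the block from exact data by randomized linear algebra (Theorem~\ref{thm:exact}).
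\item For noisy data and a known imbalance bound, we give a convex program whose error bound does not involve the dimensions, the ranks or the smallest singular values of the cores (Theorem~\ref{thm:sdp}).
\item For arrays of any orders coupled along a tree, we characterize when a cold block has finitely many possible values (Theorem~\ref{thm:finite}).
\item For an unbounded number of three-way tensors that share one mode, we prove that uniqueness at all ranks is undecidable (Theorem~\ref{thm:undec}).
\end{itemize}

Section~2 reviews earlier work. Section~3 defines the model and the criterion, and Section~4 describes the two algorithms. Section~5 states the theorems, Section~6 works through three examples, and Section~7 lists open cases. The proofs are in the appendices.

\section{Related Work}
Guarantees for tensor completion with side information mostly assume randomly sampled entries \citep{wym,yuxi,ling}. For matrices with missing blocks, \citet{ccz} recover the fourth block of a $2\times2$ partition, and \citet{bishopyu} chain overlapping blocks. Both rely on rank conditions similar to ours. \citet{sgz} treat the $2\times2$ partition without a spectral gap, under a one-sided covariance condition and spectral decay. Our noise model is deterministic and our covariance condition is two-sided, so the bounds are not directly comparable.

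For tensors, recovery is known for particular designs such as crosses, fibers and regular slabs \citep{cross,sdl,kanatsoulis}. \citet{aaw} study finite completability of generic tensors with given Tucker ranks. Arbitrary patterns are well understood at rank one, through the lattice spanned by the incidence vectors \citep{kkkr,ssz}. The necessity of our criterion comes from that theory. Its sufficiency for all multilinear ranks and all cores is, to our knowledge, new.

The closest mathematical precedent is in quantum information. \citet{bwh} proved that for three-player XOR games, membership of a central sign in a certain subgroup can be decided by an abelian computation. We use their observation that the commutator of two elements, each trivial in a different factor, is trivial in both. Lemma~\ref{lem:key} solves a different membership problem, for a triple of generators of free groups, and bounds the length of the solution. Our undecidability proof adapts the conjugacy gadgets of \citet{slofstra} and uses Slobodskoi's theorem in the form given by \citet{bw}. The convex program is a moment relaxation \citep{lasserre}, a technique used for tensor completion by \citet{bm}. The exact algorithm uses the adjoint algebras and the centroid of a tensor \citep[see, e.g.,][]{wilson}.

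\section{Proposed Method}
Consider a customer--restaurant--location tensor and a customer--feature matrix. Customers, restaurants, locations and features come in groups, which we call \emph{cohorts}. Each data source reports one block, formed by one cohort from each mode. We want to predict a block that no source reports.

\textbf{Notations:} $T_{(k)}$ is the mode-$k$ unfolding of $\T$, and $M\times_k\T$ applies the matrix $M$ along mode $k$. If $M_g$ is a matrix for each cohort $g$ and $\omega=(\omega_k)_k$ is a tuple of cohorts, then $M_\omega\T$ applies $M_{\omega_k}$ along each mode $k$.

\subsection{Patterns and Models}
A \emph{pattern} has finitely many modes, and mode $k$ has its own finite set $X_k$ of cohorts. It also has finitely many \emph{arrays}. Array $e$ has a set $I_e$ of at least two modes and a nonempty set $\Omega_e\subseteq\prod_{k\in I_e}X_k$ of \emph{observed blocks}. Every mode belongs to some array, and we put $K=\max_e|I_e|$. One block $\tau$ of one array $e_0$ is the \emph{target}.

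A pattern is \emph{basic} if $e_0$ has three modes and every other array is a matrix with one mode of $e_0$ and one mode that belongs to no other array. This is the coupling structure of \citet{wym}, including their extension to several matrices.

A \emph{model} consists of ranks $r_k\ge1$, a factor $U_g\in\mathbb{R}^{n_g\times r_k}$ for each $g\in X_k$, and a core $\C_e\in\bigotimes_{k\in I_e}\mathbb{R}^{r_k}$ for each array. Block $\omega$ of array $e$ is
\begin{equation*}
\T_\omega=U_\omega\,\C_e .
\end{equation*}
Throughout, we make the \emph{full-rank assumption}: each $U_g$ has full column rank, and each unfolding $C_{e(k)}$ has full row rank. Thus no block misses a latent component. The $r_k$ are then the smallest possible ranks of the coupled unfoldings, which are the quantities that coupled trace norms relax.

The target is \emph{determined} if, for all cohort sizes and all ranks, any two models that agree on the observed blocks also agree on $\tau$.

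For error bounds we need a quantitative assumption. For $\kappa\ge1$, a model is \emph{$\kappa$-balanced} if the singular values of all $U_g$ lie in $[1/\kappa,\kappa]$ and
\begin{equation}
C_{f(k)}C_{f(k)}^\top\preceq\kappa^2\,C_{e(k)}C_{e(k)}^\top\qquad\text{whenever }k\in I_e\cap I_f. \label{eq:balance}
\end{equation}
Every model is $\kappa$-balanced for some $\kappa$. The condition compares cohorts with one another and arrays with one another. It allows the singular values of the cores to decay at any rate.

\subsection{Integer Relations}
Take one unit vector $\mathbf{1}_e$ for each array and one unit vector $\mathbf{1}_g$ for each cohort. The \emph{incidence vector} of block $\omega$ of array $e$ is $\vv_\omega=\mathbf{1}_e+\sum_{k\in I_e}\mathbf{1}_{\omega_k}$. An \emph{integer relation} is an identity
\begin{equation}
\vv_\tau=\sum_{\omega\text{ observed}}m_\omega\vv_\omega,\qquad m_\omega\in\mathbb{Z}, \label{eq:relation}
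\end{equation}
where the sum runs over all arrays. Its \emph{weight} is $\mu=\sum_\omega|m_\omega|$. A \emph{rational relation} allows $m_\omega\in\mathbb{Q}$. One can find an integer relation, or show that none exists, in polynomial time \citep{kb}.

\subsection{Certificates}
A certificate is a version of \eqref{eq:relation} that respects the order of matrix products. Let $F_k$ be the free group on $X_k$, and regard the blocks of array $e$ as elements of $\prod_{k\in I_e}F_k$. Elements of this group are \emph{certified for $e$} by three rules.
\begin{description}
\item[C1:] If $\omega,\omega'\in\Omega_e$, then $\omega^{-1}\omega'$ is certified for $e$, with length $1$.
\item[C2:] If $h$ and $h'$ are certified for $e$, then so is $hh'$, and the lengths add.
\item[C3:] If an element certified for $e$ is trivial outside one mode $k$, it is certified for every array containing $k$, with the length increased by $1$.
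\end{description}
The inverse of a certified element is certified with the same length. A \emph{certificate of length $\ell$} certifies $\omega_0^{-1}\tau$ for $e_0$ with length $\ell$, for some $\omega_0\in\Omega_{e_0}$. Informally, a certified element is a change of basis that the data force to be a symmetry of the core. Rule C3 expresses the coupling.

\section{Optimization}
\subsection{A Convex Program for Noisy Blocks}
The inputs are estimates $\hat\T_\omega$ of the observed blocks, the bound $\kappa$, and the length $\ell$ and block $\omega_0$ of a certificate. The estimates may come from any denoising or completion method. Pad all cohorts with zeros to a common size $n$. For each cohort, introduce two $n\times n$ matrices of indeterminates, $A_g$ and $B_g$.

Put $d=2K(\ell+1)$. The optimization variable is a linear functional $\LL$ on the polynomials of degree at most $2d$ in these indeterminates. We solve
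\begin{equation}
\min_{\LL}\ \max_e\ \max_{\omega,\omega'\in\Omega_e}\ \LL\big(\fro{A_\omega\hat\T_\omega-A_{\omega'}\hat\T_{\omega'}}^2\big) \label{eq:sdp}
\end{equation}
subject to the following constraints.
\begin{description}
\item[P1:] $\LL(1)=1$, and $\LL(p^2)\ge0$ whenever $\deg p\le d$.
\item[P2:] $\LL(pq)=0$ whenever $\deg p\le2d-2$ and $q$ is an entry of $A_gB_g-I$ or $B_gA_g-I$.
\item[P3:] $\LL(\|A_gp\|_2^2)$ and $\LL(\|B_gp\|_2^2)$ are at most $\kappa^2\LL(\|p\|_2^2)$ for every vector $p$ of polynomials of degree at most $d-1$.
\end{description}
These are linear equations and linear matrix inequalities in $\LL$. Hence \eqref{eq:sdp} is a semidefinite program of size $(n\sum_k|X_k|)^{O(K\ell)}$, apart from one objective term for each pair of observed blocks. The prediction is
\begin{equation}
\hat\T_\tau=\LL\big(B_\tau A_{\omega_0}\hat\T_{\omega_0}\big), \label{eq:pred}
\end{equation}
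with $\LL$ applied entrywise and the padding removed. No rank appears in the program.

\subsection{Linear Algebra for Exact Blocks}\label{sec:exact}
Suppose that the pattern is basic, the data are exact, and \eqref{eq:relation} holds. Below, $\{j,k,l\}=\{1,2,3\}$. A \emph{random element} of a linear space is a Gaussian combination of a basis.

Let $\Gamma_{kl}$ be the bipartite graph with an edge $\{\omega_k,\omega_l\}$ for each known tensor block $\omega$. If two known blocks satisfy $\omega_j=\omega'_j$, a \emph{mode-$k$ link} from $\omega$ to $\omega'$ is the matrix $M$ in a random solution $(M,M')$ of the linear system
\begin{equation}
M\times_k\T_\omega=M'\times_l\T_{\omega'}. \label{eq:link}
\end{equation}
The algorithm has four steps.
\begin{enumerate}
\item \emph{Merge.} For each observed cohort, pass to a basis of its column space, so that $U_g$ is square. Two blocks $(g,y)$ and $(g',y)$ of a side matrix reveal $U_{g'}U_g^{-1}=\T_{g'y}\T_{gy}^{-1}$. Use these matrices to merge $g$ and $g'$. Keep only the tensor blocks that are connected to the target through shared cohorts.
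\item \emph{Connect.} While some $\Gamma_{kl}$ is disconnected, choose known blocks $\omega,\omega'$ in different components with $\omega_j=\omega'_j$, and compute a mode-$k$ link $M$. Add $M\times_k\T_\omega$ as a known block, at the position obtained from $\omega$ by replacing $\omega_k$ with $\omega'_k$.
\item \emph{Align.} Fix a known block $o$, put $\C=\T_o$, and compute the linear spaces
\[
\A_{kl}=\{\rho:\ \rho\times_k\C=\rho'\times_l\C\text{ for some }\rho'\}.
\]
For each remaining $g\in X_k$, let $M_g^{l}$ be the composition of mode-$k$ links along a path from $o_k$ to $g$ in $\Gamma_{kj}$. Let $\tilde U_g$ be a random element of $M_g^{l}\A_{kl}\cap M_g^{j}\A_{kj}$.
\item \emph{Correct.} For each remaining observed block, solve $\tilde U_\omega^{-1}\T_\omega=\zeta_\omega\times_1\C$ for the matrix $\zeta_\omega$. Output $\tilde U_\tau\big((\prod_\omega\zeta_\omega^{m_\omega})\times_1\C\big)$ after undoing the changes of basis in Step~1.
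\end{enumerate}

\section{Theoretical Analysis}
Our main theorem says that for a basic pattern, higher ranks create no obstruction beyond those of complex rank one, which we realize as real rank two (see Appendix~A for the proof).

\begin{thm}\label{thm:main}
For a basic pattern, under the full-rank assumption, the following are equivalent.
\begin{enumerate}
\item[(a)] The target is determined.
\item[(b)] Any two $1$-balanced models with all ranks equal to $2$ that agree on the observed blocks agree on the target.
\item[(c)] An integer relation exists.
\item[(d)] A certificate exists.
\end{enumerate}
An integer relation of weight $\mu$ yields a certificate of length $O(\mu^5)$, with an absolute constant.
\end{thm}

The next two theorems give the guarantees for the algorithms of Section~4 (see Appendix~B).

\begin{thm}\label{thm:exact}
Let a basic pattern have an integer relation, and let the observed blocks of a model be given exactly. The algorithm of Section~\ref{sec:exact} returns $\T_\tau$ with probability one. Its number of arithmetic operations is polynomial in the total size of the pattern and the data.
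\end{thm}

\begin{thm}\label{thm:sdp}
Let any pattern have a certificate of length $\ell$. Suppose that a $\kappa$-balanced model satisfies $\fro{\hat\T_\omega-\T_\omega}\le\varepsilon$ on every observed block. Then \eqref{eq:sdp} has a minimizer, and for every minimizer,
\[
\fro{\hat\T_\tau-\T_\tau}\le5\,\ell\,\kappa^{7K\ell}\,\varepsilon .
\]
\end{thm}

The errors may be adversarial, and $\varepsilon$ need not be small or known. The constant is exponential in $\ell$ when $\kappa>1$, but it stays fixed as the dimensions and ranks grow. For basic patterns we therefore obtain a dichotomy.

\begin{col}\label{col:dich}
Fix a basic pattern and $\kappa\ge1$. If an integer relation exists, the convex estimator \eqref{eq:pred} has error $O(\varepsilon)$ uniformly over all $\kappa$-balanced models. Otherwise, every estimator has expected error at least $\frac{\sqrt3}{2}\fro{\T_\tau}$ on some $1$-balanced model of rank two, even with exact data.
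\end{col}

We now turn to several tensors. A \emph{tree pattern} is one in which the graph joining each array to its modes is a tree. Basic patterns are tree patterns, and so are families of tensors that share one mode and no other. Continuous ambiguity is still governed by linear algebra, but discrete ambiguity is not (see Appendix~C).

\begin{thm}\label{thm:finite}
Fix a tree pattern, with arrays of any orders, and a model. The models with the same observed blocks give finitely many values of the target if and only if a rational relation exists.
\end{thm}

\begin{thm}\label{thm:undec}
No algorithm decides whether the target of a given pattern is determined. This holds even for patterns made of three-way tensors that share one mode and no other, with the number of tensors part of the input. It also holds if only $1$-balanced models are compared.
\end{thm}

For bounded ranks the question is decidable: after passing to square factors, it is a first-order statement about the reals. Hence no computable function of the pattern bounds the smallest rank at which an ambiguity appears. For basic patterns that rank is at most two.

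\section{Evaluation}
We illustrate the theorems with three exact examples rather than numerical experiments.

\subsection{A Determined Block That Coupled Trace Norms Miss}
Observe the tensor blocks $123$, $231$, $312$, $222$ and $333$. Add a customer cohort $4$ with no tensor data, and observe the side-matrix blocks $(1,y)$ and $(4,y)$. Then
\[
\vv_{411}=\vv_{123}+\vv_{231}+\vv_{312}-\vv_{222}-\vv_{333}+\vv_{4y}-\vv_{1y}.
\]
So block $411$ is determined at all ranks, although no two of its cohorts were ever observed together.

Now consider the map that keeps the observed blocks and block $423$ and sets everything else to zero. Treat customer cohorts $1$ and $4$ as one group of rows. In every unfolding, coupled or not, each column is then kept for at most one group of rows. Such a map is an average of row and column sign changes, so it increases none of the trace norms. Applying it to each latent component, we see that it increases none of the overlapped, latent, scaled or mixed norms of \citet{wym}. Their objective therefore has a minimizer that vanishes on block $411$, for all data and all regularization parameters.

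\subsection{A Rational Relation Is Not Enough}
Observe $111$, $122$, $212$ and $221$. Since $2\vv_{222}=\vv_{122}+\vv_{212}+\vv_{221}-\vv_{111}$, block $222$ has finitely many possible values. It is not determined: negating the factor of cohort $2$ in all three modes negates this block and preserves the observed ones.

\subsection{An Integer Relation Is Not Enough for Three Tensors}
This example is based on the magic square of \citet{mermin}. Three tensors share a mode with cohorts $o,a,b,a',b',m$. Each has its own cohorts $p,q$ and $s,t$ in its other two modes. The observed blocks are
\[
\{a'ps,\ apt,\ bqs\},\qquad\{ops,\ aqs,\ bpt,\ mqt\},\qquad\{ops,\ a'qs,\ b'pt,\ mqt\},
\]
and the target is $b'qt$ in the first tensor. The last two tensors generate the vector $\mathbf{1}_a+\mathbf{1}_b-\mathbf{1}_{a'}-\mathbf{1}_{b'}$, so an integer relation exists.

Let $\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\sigma_z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Compare a model with identity factors to one with $U_o=I$ and
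\[
U_a=\sigma_x\otimes\sigma_z,\quad U_b=\sigma_z\otimes\sigma_x,\quad U_{a'}=\sigma_x\otimes\sigma_x,\quad U_{b'}=-\sigma_z\otimes\sigma_z .
\]
Put $U_m=U_aU_b=U_{a'}U_{b'}$. In both products the factors commute, so Lemma~\ref{lem:product} supplies cores for which the two models agree on the observed blocks of the last two tensors. Give the first tensor the $4\times2\times2$ core with $C_{(1)}=I$, and take $U_p=U_s=\sigma_x$ and $U_q=U_t=\sigma_z$. Its observed blocks are unchanged, but the target changes sign.

\section{Conclusion and Future Work}
For one three-way tensor with side matrices and full-rank blocks, a single integer condition decides whether a cold block can be predicted at all ranks. Whenever it can, a convex program predicts it stably on balanced models without knowing the ranks. For arbitrarily many coupled tensors, no computable condition does the same.

We do not know whether integer relations suffice for two coupled three-way tensors or for one tensor of order four. We also do not know whether a bounded number of tensors already gives undecidability. Finally, the semidefinite program is too large for most practical uses, and a version of the linear-algebra method with the same noise guarantee would be valuable.

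\appendix
\section*{Appendices}

\section{Proof of the Integer Criterion}
Call a cohort \emph{observed} if it occurs in an observed block.

\begin{lem}\label{lem:sound}
Let two models $(U,\C)$ and $(U',\C')$ of any pattern agree on the observed blocks. Then their ranks agree, and $U'_g=U_g\Phi_g$ with $\Phi_g$ invertible for each observed cohort. Extend $\Phi$ multiplicatively to words. Then $\Phi_\omega\C'_e=\C_e$ for $\omega\in\Omega_e$, and $\Phi(h)\C'_e=\C'_e$ for every $h$ certified for $e$.
\end{lem}

\begin{proof}
The mode-$k$ unfolding of $\T_\omega$ has the same column space as $U_{\omega_k}$. This gives the ranks and the matrices $\Phi_g$. Since $U_\omega$ is injective, $\Phi_\omega\C'_e=\C_e$ on observed blocks. The last claim follows by induction. Rules C1 and C2 are immediate. For C3, if $W\times_k\C'_e=\C'_e$, then $W=I$ because $C'_{e(k)}$ has full row rank.
\end{proof}

The next lemma is the main step.

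\begin{lem}\label{lem:key}
For a single three-way tensor, an integer relation of weight $\mu$ yields a certificate of length $O(\mu^4)$ that uses only C1 and C2.
\end{lem}

\begin{proof}
\emph{A cubic graph.} Move the negative terms of \eqref{eq:relation} to the left and list the blocks with multiplicity. We obtain $\sum_P\vv_P=\sum_Q\vv_Q$ with $\mu+1$ terms, where one $P$ is $\tau$ and all other terms are observed. For each $k\in\{1,2,3\}$, match the $P$'s with the $Q$'s so that matched blocks have the same mode-$k$ cohort, and give these edges color $k$. Keep the component of $\tau$ in the resulting bipartite multigraph.

The edges of any two colors form disjoint cycles. Deleting $\tau$ leaves each such cycle connected. Any two neighbors of $\tau$ lie on a common two-colored cycle, so the whole graph stays connected as well.

Fix an observed vertex $\omega_0$ and replace every vertex $V$ by $\omega_0^{-1}V$. Let $H\le F_1\times F_2\times F_3$ be generated by the observed vertices, each of which is now certified with length $1$. We must show that $\tau\in H$.

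\emph{Three subgroups.} Let $F$ be the projection of $H$ to $F_1$. With $*$ denoting an arbitrary entry, define
\[
R=\{x:(x,1,*)\in H\},\quad S=\{x:(x,*,1)\in H\},\quad N=\{x:(x,1,1)\in H\}.
\]
These are normal subgroups of $F$. The commutator of $(x,1,*)$ and $(x',*,1)$ is $([x,x'],1,1)$, so $[R,S]\subseteq N$.

Write $x_V$ for the first component of $V$. An edge from $V$ to $V'$, both observed, has the \emph{step} $x_V^{-1}x_{V'}$. The step is trivial for color $1$, lies in $R$ for color $2$, and lies in $S$ for color $3$.

\emph{A factorization.} For each $13$-cycle $\alpha$, choose a path from $\omega_0$ to $\alpha$ that avoids $\tau$. Let $u_\alpha\in R$ be the ordered product of its color-$2$ steps. For each $12$-cycle $\beta$, choose such a path to $\beta$, and let $w_\beta\in S$ be the ordered product of its color-$3$ steps.

Let $\alpha(V)$ and $\beta(V)$ be the two cycles through $V$. Continuing the chosen paths inside these cycles shows that, for observed $V$,
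\[
x_V\equiv u_{\alpha(V)}\pmod S,\qquad x_V\equiv w_{\beta(V)}\pmod R.
\]
The values $x_V$, $\alpha(V)$ and $\beta(V)$ agree at the two ends of a color-$1$ edge, so the congruences also hold for $V=\tau$. Therefore
\begin{equation}
x_V=u_{\alpha(V)}\,w_{\beta(V)}\,z_V,\qquad z_V\in R\cap S, \label{eq:factor}
\end{equation}
and $z_V$ depends only on the color-$1$ edge at $V$. Modulo $[R,S]$, every $u$ commutes with every $w$, and every $z$ commutes with all factors in \eqref{eq:factor}.

\emph{Cancellation.} Write a $23$-cycle $\gamma$ as $P_1,Q_1,\dots,P_t,Q_t$. Here the edge $P_iQ_i$ has color $2$ and the edge $Q_iP_{i+1}$ has color $3$, with indices modulo $t$. In the following product the second and third components cancel:
\begin{equation}
P_1^{-1}Q_1\cdots P_t^{-1}Q_t=(d_\gamma,1,1),\qquad d_\gamma=x_{P_1}^{-1}x_{Q_1}\cdots x_{P_t}^{-1}x_{Q_t}. \label{eq:cycle}
\end{equation}
Thus $d_\gamma\in N$ whenever $\gamma$ avoids $\tau$.

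Substitute \eqref{eq:factor} into $d_\gamma$ and work modulo $[R,S]$. The $w$'s cancel because $\beta(P_i)=\beta(Q_i)$. The $u$'s cancel because $\alpha(Q_i)=\alpha(P_{i+1})$. Hence $d_\gamma\equiv\prod_iz_{P_i}^{-1}z_{Q_i}$ for every $\gamma$.

Each color-$1$ edge has one $P$ end and one $Q$ end. It follows that $D=\prod_\gamma d_\gamma$ lies in $[R,S]\subseteq N$. So $d_\gamma\in N$ also for the one cycle through $\tau$. Taking $P_1=\tau$ in \eqref{eq:cycle} gives $\tau\in H$.

\emph{Length.} Each $u$, $w$ and $z$ is a product of $O(\mu)$ steps, and each step lifts to an element of $H$ of length $1$. In $z_V=w_\beta^{-1}u_\alpha^{-1}x_V$, expand $x_V$ along the path chosen for $\beta$, continued inside $\beta$. Deleting the color-$2$ steps leaves $w_\beta^{-1}w_\beta$. So $z_V$ is a product of $O(\mu)$ conjugates of color-$2$ steps, with conjugators of $O(\mu)$ steps. It therefore has a lift $(z_V,1,*)$ of length $O(\mu^2)$ and, symmetrically, a lift $(z_V,*,1)$ of length $O(\mu^2)$.

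The word $D$ has $O(\mu)$ factors. It cancels after $O(\mu^2)$ swaps of adjacent factors, one in $R$ and one in $S$. Each swap costs one commutator of lifts, conjugated by a lift of $O(\mu^2)$ steps. The total length is $O(\mu^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication (a)$\Rightarrow$(b) is trivial.

\emph{(b)$\Rightarrow$(c).} Suppose that $\vv_\tau$ is outside the lattice generated by the observed incidence vectors. Then some homomorphism $\chi$ from the integer vectors to the unit circle equals $1$ on this lattice but not at $\vv_\tau$. Replacing $\chi$ by a power, we may assume that $|\chi(\vv_\tau)-1|\ge\sqrt3$.

Identify $\mathbb{R}^2$ with $\mathbb{C}$ and tensors with real multilinear forms. The first model has identity factors and cores $c_e\operatorname{Re}\prod_{k\in I_e}z_k$, where $c_e$ makes the Frobenius norm one. In the second model, $U_g^\top$ is multiplication by $\chi(\mathbf{1}_g)$, and the cores are $c_e\operatorname{Re}(\chi(\mathbf{1}_e)\prod_kz_k)$.

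Each core is invariant under opposite rotations of two modes, so $C_{e(k)}C_{e(k)}^\top=I/2$. Both models are thus $1$-balanced. Block $\omega$ of the second model is $c_e\operatorname{Re}(\chi(\vv_\omega)\prod_kz_k)$. The observed blocks agree, while the two targets have norm one and are at distance at least $\sqrt3$.

\emph{(c)$\Rightarrow$(d).} Discard the blocks with $m_\omega=0$. If a side matrix contains $(g,y)$ and $(g',y)$, then C1 and C3 certify $g^{-1}g'$ for $e_0$ with length $2$. Such pairs generate an equivalence relation on the cohorts of the tensor. Choose a representative $\bar g$ of each class. Then $g^{-1}\bar g$ is certified with length $O(\mu)$.

Replace every cohort by its representative in \eqref{eq:relation}. For each feature cohort $y$, the coefficients of the blocks containing $y$ sum to zero, and all these blocks now coincide. So the matrix terms vanish, and we have an integer relation for $\bar\tau$ among the tensor blocks $\bar\omega$.

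Lemma~\ref{lem:key} writes $\bar\omega_0^{-1}\bar\tau$ as a product of $O(\mu^4)$ elements $\bar\omega^{-1}\bar\omega'$. Each of these is certified in the original pattern with length $O(\mu)$, as are $\omega_0^{-1}\bar\omega_0$ and $\bar\tau^{-1}\tau$. This gives a certificate of length $O(\mu^5)$.

\emph{(d)$\Rightarrow$(a).} Certified elements involve only observed cohorts, so the cohorts of $\tau$ are observed. Lemma~\ref{lem:sound} gives $\Phi_\tau\C'_{e_0}=\Phi_{\omega_0}\C'_{e_0}=\C_{e_0}$, and hence $\T'_\tau=\T_\tau$.
\end{proof}

\section{Proofs of the Recovery Guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Step 1.} As in the preceding proof, merging leaves an integer relation among the tensor blocks. Fix a component of $\Gamma_{kl}$. Every known block has both or neither of its mode-$k$ and mode-$l$ cohorts in this component. By the relation, the same is true of $\tau$. So the three cohorts of $\tau$ lie in one connected family of blocks, and the relation restricts to that family.

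\emph{Links.} Define $\A_{kl}$ from the core $\C$ of the current model. It is an algebra containing $I$, so it contains the inverses of its invertible elements. System \eqref{eq:link} is equivalent to
\begin{equation}
\rho\times_k\C=\rho'\times_l\C,\qquad \rho=U_{\omega'_k}^{-1}MU_{\omega_k},\quad \rho'=U_{\omega_l}^{-1}M'U_{\omega'_l}. \label{eq:rho}
\end{equation}
It has the solution $\rho=\rho'=I$, so both matrices of a random solution are almost surely invertible. A link therefore has the form $U_{\omega'_k}\rho U_{\omega_k}^{-1}$ with $\rho\in\A_{kl}$ invertible.

\emph{Step 2.} The required pair of blocks exists because the family is connected. In the component of $\Gamma_{kl}$ containing $\omega'$, replace each mode-$k$ factor $U_g$ by $U_g\rho$ and each mode-$l$ factor $U_g$ by $U_g\rho'^{-1}$. By \eqref{eq:rho} and the both-or-neither property, this changes neither the known blocks nor the target. In the new model, the added block is correct. Each round merges two components and splits none, so the loop ends after linearly many rounds.

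\emph{Step 3.} Absorb the factors $U_{o_k}$ into the core, so that $U_{o_k}=I$ and $\C=\T_o$. Composing links gives $M_g^{l}\A_{kl}=U_g\A_{kl}$. Hence $\tilde U_g=U_gz_g$, where $z_g\in\mathcal{Z}_k:=\A_{kl}\cap\A_{kj}$. Since $I\in\mathcal{Z}_k$, the matrix $z_g$ is almost surely invertible.

\emph{Step 4.} Suppose that $\rho\times_1\C=\rho'\times_2\C$ and $\eta\times_1\C=\eta'\times_3\C$. Then both $\rho\eta\times_1\C$ and $\eta\rho\times_1\C$ equal $\rho'\times_2(\eta'\times_3\C)$. By full rank, $\rho\eta=\eta\rho$. So $\mathcal{Z}_1$ is commutative.

For $g\in X_k$, write $z_g\times_k\C=z'_g\times_1\C$. Then $z'_g$ is an invertible element of $\mathcal{Z}_1$. For every block $\omega$, including $\tau$,
\[
\tilde U_\omega^{-1}\T_\omega=\zeta_\omega\times_1\C,\qquad\zeta_\omega=(z'_{\omega_1}z'_{\omega_2}z'_{\omega_3})^{-1}.
\]
Commutativity and the integer relation give $\zeta_\tau=\prod_\omega\zeta_\omega^{m_\omega}$, so the output is correct.

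The algorithm solves polynomially many linear systems of polynomial size. The $m_\omega$ can be chosen with polynomial bit length \citep{kb}, and the powers are computed by repeated squaring.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Extend each padded $U_g$ to a square matrix $L_g$ by appending an orthonormal basis of the orthogonal complement of its range. Pad the cores with zeros. Then $\T_\omega=L_\omega\C_e$, and both $L_g$ and $L_g^{-1}$ have operator norm at most $\kappa$.

Evaluation at $A_g=L_g^{-1}$ and $B_g=L_g$ is feasible and has objective at most $(2\kappa^K\varepsilon)^2$. By P1 and P3, $\LL(p^2)\le\kappa^{2d}$ for every monomial $p$ of degree at most $d$. By Cauchy--Schwarz the feasible set is compact, so a minimizer exists. Fix one.

For a tensor $Z$ of polynomials of degree at most $d$, put $\lnorm{Z}=\LL(\fro{Z}^2)^{1/2}$. By P1 this is a seminorm, and $\fro{\LL(Z)}\le\lnorm{Z}$. As long as the degrees stay at most $d$, three facts hold.
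\begin{itemize}
\item A constant linear map increases $\lnorm{\cdot}$ by at most its operator norm, by P1.
\item Applying $A_g$ or $B_g$ along a mode increases it by a factor of at most $\kappa$, by P3.
\item Cancelling $A_gB_g$ or $B_gA_g$ changes $Z$ by a tensor of seminorm zero, by P2. We write $\equiv$ for equality up to such cancellations.
\end{itemize}

Define $\Phi(g)=A_gL_g$ and $\Phi(g^{-1})=L_g^{-1}B_g$, and extend $\Phi$ to reduced words. An element $h$ certified with length $i$ has at most $2i$ letters in each mode. So $\Phi(h)$ has degree at most $2Ki$ and increases the seminorm by a factor of at most $\kappa^{4Ki}$. We claim that if $h$ is certified for $e$ with length $i\le\ell$, then
\begin{equation}
\lnorm{\Phi(h)\C_e-\C_e}\le4i\,\kappa^{4Ki}\varepsilon. \label{eq:induct}
\end{equation}

For C1, we have $\Phi(\omega)\C_e=A_\omega\T_\omega$. The objective bound and the triangle inequality give $\lnorm{\Phi(\omega')\C_e-\Phi(\omega)\C_e}\le4\kappa^K\varepsilon$. Applying $\Phi(\omega^{-1})$ costs a factor of at most $\kappa^{2K}$.

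For C2, apply the induction hypothesis to both terms of
\[
\Phi(hh')\C_e-\C_e\equiv\Phi(h)\big(\Phi(h')\C_e-\C_e\big)+\big(\Phi(h)\C_e-\C_e\big).
\]

For C3, condition \eqref{eq:balance} gives $C_{f(k)}=C_{e(k)}W$ for a constant matrix $W$ of operator norm at most $\kappa$. Since $h$ acts only on mode $k$, passing from $e$ to $f$ costs a factor of at most $\kappa$. This proves \eqref{eq:induct}.

Finally, let $h=\omega_0^{-1}\tau$. Within degree $d=2K+2K\ell$,
\[
B_\tau A_{\omega_0}\hat\T_{\omega_0}-\T_\tau\equiv B_\tau A_{\omega_0}(\hat\T_{\omega_0}-\T_{\omega_0})-B_\tau\Phi(\omega_0)\big(\Phi(h)\C_{e_0}-\C_{e_0}\big).
\]
The seminorm of the right side is at most $\kappa^{2K}\varepsilon+4\ell\kappa^{3K+4K\ell}\varepsilon\le5\ell\kappa^{7K\ell}\varepsilon$. Applying $\LL$ entrywise completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{col:dich}]
The first case follows from Theorems~\ref{thm:main} and~\ref{thm:sdp}. In the second case, the proof of (b)$\Rightarrow$(c) gives two models with the same data whose targets have norm one and are at distance at least $\sqrt3$. The claim follows from the triangle inequality.
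\end{proof}

\section{Proofs for Several Tensors}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If there is no rational relation, choose a real linear functional $\lambda$ that vanishes on the observed incidence vectors but not on $\vv_\tau$. Scale $U_g$ by $\exp(t\lambda(\mathbf{1}_g))$ and $\C_e$ by $\exp(t\lambda(\mathbf{1}_e))$. This preserves the data and multiplies the nonzero target by $\exp(t\lambda(\vv_\tau))$, giving infinitely many values.

Now suppose that a rational relation exists, so that the cohorts of $\tau$ are observed. We may assume that $\tau$ itself is not. The models with the given data all have the same ranks and form a semialgebraic set. Such a set has finitely many components, each connected by continuous paths that are smooth except at finitely many points \citep{bcr}. It suffices to show that the target has derivative zero along a smooth path.

For an observed cohort the column space of $U_g$ is fixed, so $\dot U_g=U_gE_g$ for some matrix $E_g$. Hence
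\[
\dot\T_\omega=U_\omega\Delta_\omega,\qquad\Delta_\omega=\dot\C_e+\sum_{k\in I_e}E_{\omega_k}\times_k\C_e,
\]
and $\Delta_\omega=0$ on observed blocks.

Put $m_\tau=-1$, so that $\sum_\omega m_\omega\vv_\omega=0$. Let $D_{e,k}=\sum_\omega m_\omega E_{\omega_k}$, summed over the blocks of array $e$. The cohort coordinates of the relation give $\sum_{e:k\in I_e}D_{e,k}=0$ for each mode. The array coordinates show that $\sum_{k\in I_e}D_{e,k}\times_k\C_e$ equals $0$ for $e\ne e_0$ and $-\Delta_\tau$ for $e=e_0$.

Root the tree at $e_0$, and regard $D_{e,k}$ as a label on the edge $\{e,k\}$. If all labels below a non-root vertex vanish, then so does the label above it. At a mode this follows from the first identity. At an array it follows from the second identity and full rank. By induction from the leaves, all labels vanish, and so $\Delta_\tau=0$.
\end{proof}

For Theorem~\ref{thm:undec}, a \emph{product relation} $z=x\cdot y$ between matrices means $z=xy=yx$. Each of $x,y,z$ is a variable or the constant $1$. Give the shared mode one cohort for each variable and a cohort $o$ for the constant. Represent the relation by a new tensor with private cohorts $p,q$ and $s,t$ and with observed blocks
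\[
\omega^1=(o,p,s),\quad\omega^2=(x,q,s),\quad\omega^3=(y,p,t),\quad\omega^4=(z,q,t).
\]
An \emph{involution} below means a real symmetric orthogonal matrix, possibly the identity.

\begin{lem}\label{lem:product}
(i) If two models agree on these four blocks, the matrices $\Phi_o^{-1}\Phi_x$, $\Phi_o^{-1}\Phi_y$ and $\Phi_o^{-1}\Phi_z$ from Lemma~\ref{lem:sound} satisfy the relation.

(ii) Suppose that involutions $x,y,z$ satisfy the relation. Then there are two models with orthogonal factors and a common core, with $C_{(1)}C_{(1)}^\top=I$, that agree on the four blocks. The first has identity factors. The second has $U_o=I$, $U_x=x$, $U_y=y$ and $U_z=z$.
\end{lem}

\begin{proof}
(i) Put $h_i=(\omega^1)^{-1}\omega^i$ and $\bar x=o^{-1}x$, and similarly for $y$ and $z$. The elements $h_4^{-1}h_2h_3=(\bar z^{-1}\bar x\bar y,1,1)$ and $h_4^{-1}h_3h_2=(\bar z^{-1}\bar y\bar x,1,1)$ are certified. Apply Lemma~\ref{lem:sound} and full rank.

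(ii) Let the slices of the core along its third mode be the nonzero eigenprojections $\Pi_\lambda$ of $y$, where $\lambda=\pm1$. The three unfoldings have Gram matrices $I$, $I$ and $\operatorname{diag}(\operatorname{rank}\Pi_\lambda)$, so they have full row rank. Take $U_p=I$, $U_q=x$, $U_s=I$ and $U_t=\operatorname{diag}(\lambda)$. The four blocks have slices $\Pi_\lambda$, $x\Pi_\lambda x$, $\lambda y\Pi_\lambda$ and $\lambda xy\Pi_\lambda x$. All of these equal $\Pi_\lambda$.
\end{proof}

From now on, we impose $x\cdot x=1$ for every variable $x$. The following construction is adapted from \citet{slofstra}.

\begin{lem}\label{lem:conj}
There is a fixed system of product relations in $x,y,z$ and auxiliary variables that implies $z=xyx$. Conversely, any involutions with $z=xyx$ extend to a solution in involutions after they are tensored with an identity matrix.
\end{lem}

\begin{proof}
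First consider variables $t,u,v$ and the system
\begin{equation}
a=t\cdot\beta,\quad b=\alpha\cdot u,\quad m=b\cdot a,\quad a'=\alpha\cdot t,\quad b'=v\cdot\beta,\quad m=a'\cdot b'. \label{eq:gadget}
\end{equation}
It implies $\alpha ut\beta=\alpha tv\beta$, and hence $v=tut$.

Conversely, suppose that involutions satisfy $v=tut$ and also $uv=vu$. Then $c=uv$ is an involution that commutes with $t$, $u$ and $v$. Moreover, $ut=tv=ctu$ and $vt=ctv$. With $\Pi_\pm=(I\pm c)/2$, set
\[
\alpha=\Pi_+\otimes I+\Pi_-\otimes\sigma_x,\qquad\beta=\Pi_+\otimes I+\Pi_-\otimes\sigma_z,
\]
and tensor all earlier matrices with $I_2$. The involutions $\alpha,\beta$ commute with $t,u,v$, and $\beta\alpha=c\alpha\beta$. Define $a,b,a',b'$ by \eqref{eq:gadget}. Then $ab$, $ba$, $a'b'$ and $b'a'$ all equal $ut\alpha\beta$, so we have a solution in involutions.

For general $x,y,z$, impose $y=y_1\cdot y_2$, $z=z_1\cdot z_2$ and $t'=x\cdot t$. Use three copies of \eqref{eq:gadget} to impose
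\[
y_2=ty_1t,\qquad z_2=tz_1t,\qquad z_2=t'y_1t'.
\]
These give $z_2=xy_2x$ and $z_1=tz_2t=xy_1x$. Hence $z=xyx$.

Conversely, replace each existing matrix $g$ by $\operatorname{diag}(g,g)$, and let $t$ swap the two halves. Put $y_1=\operatorname{diag}(y,I)$ and $y_2=\operatorname{diag}(I,y)$, and define $z_1,z_2$ in the same way. All six relations hold. The pairs $(y_1,y_2)$, $(z_1,z_2)$ and $(y_1,z_2)$ commute, so the three copies of \eqref{eq:gadget} can be solved in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
We use two known results. First, there is a finitely presented group $G$ for which no algorithm decides whether a given word is trivial in every finite quotient of $G$ \citep[Theorem~2.1]{bw}. Second, every nontrivial element of a finitely generated group of invertible matrices remains nontrivial in some finite quotient \citep{malcev}.

Let $w$ be a word in the generators $g_i$ of $G$. Take the variables $\Sigma=\{s_i,s'_i\}_i\cup\{u\}$. Substitute $s_is'_i$ for $g_i$ and $s'_is_i$ for $g_i^{-1}$. With Lemma~\ref{lem:conj} and intermediate variables, we can impose conjugation by any word, one letter at a time. We impose
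\[
\rho^{-1}y\rho=y\quad\text{for every relator $\rho$ and every }y\in\Sigma,\qquad u'=w^{-1}uw.
\]
Represent each resulting product relation by a tensor. Add a last tensor $e_0$ with two new private modes, the single observed block $(u,p,s)$, and the target $(u',p,s)$. This pattern is computable from $w$. We show that its target is determined exactly when $w$ is trivial in every finite quotient.

Suppose that $w$ is trivial in every finite quotient, and let two models agree on the observed blocks. By Lemmas~\ref{lem:product}(i) and~\ref{lem:conj}, the matrices $\Phi_o^{-1}\Phi_x$ satisfy the displayed relations. Let $\Lambda$ be the matrix group generated by those with $x\in\Sigma$. The relators are central in $\Lambda$, so conjugation on the linear span of $\Lambda$ defines a finite-dimensional representation of $G$. By Malcev's theorem, $w$ acts trivially in it. Thus $\Phi_{u'}=\Phi_u$, and the two targets agree.

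Suppose instead that $w$ is nontrivial in a finite quotient. In the regular representation of that quotient, each $g_i$ is a permutation matrix. Every permutation is a product of two permutations of order at most two, and we use these as $s_i$ and $s'_i$. Let $u$ be a diagonal sign matrix with exactly one entry $-1$. The relators are the identity and $w$ has no fixed point, so the displayed relations hold with $u'\ne u$.

Repeated use of Lemma~\ref{lem:conj} extends this to a solution of all the product relations in involutions, still with $u'\ne u$. Lemma~\ref{lem:product}(ii) gives two models that agree on the observed blocks of the corresponding tensors. Give $e_0$ the core with the single slice $I$. Use identity factors in the first model, and $U_p=u$ and $U_s=1$ in the second. The observed block is $I$ in both models, while the targets are $I$ and $u'u\ne I$. Both models are $1$-balanced, which also proves the last assertion.
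\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Acar et~al.(2011)]{acar2011} E.~Acar, T.~G. Kolda, and D.~M. Dunlavy. All-at-once optimization for coupled matrix and tensor factorizations. arXiv:1105.3422, 2011.
\bibitem[Ashraphijuo et~al.(2016)]{aaw} M.~Ashraphijuo, V.~Aggarwal, and X.~Wang. Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor. arXiv:1612.01597, 2016.
\bibitem[Barak and Moitra(2016)]{bm} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.
\bibitem[Bene Watts and Helton(2020)]{bwh} A.~Bene Watts and J.~W. Helton. 3XOR games with perfect commuting operator strategies have perfect tensor product strategies and are decidable in polynomial time. arXiv:2010.16290, 2020.
\bibitem[Bishop and Yu(2014)]{bishopyu} W.~E. Bishop and B.~M. Yu. Deterministic symmetric positive semidefinite matrix completion. In \emph{NIPS}, 2014.
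\bibitem[Bochnak et~al.(1998)]{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem[Bridson and Wilton(2015)]{bw} M.~R. Bridson and H.~Wilton. The triviality problem for profinite completions. \emph{Invent. Math.}, 202, 2015. arXiv:1401.2273.
\bibitem[Cai et~al.(2016)]{ccz} T.~Cai, T.~T. Cai, and A.~Zhang. Structured matrix completion with applications to genomic data integration. \emph{J. Amer. Statist. Assoc.}, 111, 2016.
\bibitem[Kahle et~al.(2016)]{kkkr} T.~Kahle, K.~Kubjas, M.~Kummer, and Z.~Rosen. The geometry of rank-one tensor completion. arXiv:1605.01678, 2016.
\bibitem[Kanatsoulis et~al.(2020)]{kanatsoulis} C.~I. Kanatsoulis, X.~Fu, N.~D. Sidiropoulos, and M.~Ak\c{c}akaya. Tensor completion from regular sub-Nyquist samples. \emph{IEEE Trans. Signal Process.}, 68, 2020.
\bibitem[Kannan and Bachem(1979)]{kb} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.}, 8, 1979.
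\bibitem[Lasserre(2001)]{lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
\bibitem[Li and Ng(2026)]{ling} J.~Li and M.~K. Ng. Tensor completion using subspace information. arXiv:2609.24501, 2026.
\bibitem[Malcev(1940)]{malcev} A.~I. Malcev. On isomorphic matrix representations of infinite groups. \emph{Mat. Sbornik}, 8, 1940.
\bibitem[Mermin(1990)]{mermin} N.~D. Mermin. Simple unified form for the major no-hidden-variables theorems. \emph{Phys. Rev. Lett.}, 65, 1990.
\bibitem[Simchowitz et~al.(2023)]{sgz} M.~Simchowitz, A.~Gupta, and K.~Zhang. Tackling combinatorial distribution shift: A matrix completion perspective. arXiv:2307.06457, 2023.
\bibitem[Singh and Gordon(2008)]{singh2008} A.~P. Singh and G.~J. Gordon. Relational learning via collective matrix factorization. In \emph{KDD}, 2008.
\bibitem[Singh et~al.(2020)]{ssz} M.~Singh, A.~Shapiro, and R.~Zhang. Rank one tensor completion problem. arXiv:2009.10533, 2020.
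\bibitem[Slofstra(2019)]{slofstra} W.~Slofstra. The set of quantum correlations is not closed. \emph{Forum Math. Pi}, 7, 2019.
\bibitem[S{\o}rensen and De~Lathauwer(2019)]{sdl} M.~S{\o}rensen and L.~De~Lathauwer. Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. \emph{SIAM J. Matrix Anal. Appl.}, 40, 2019.
\bibitem[Wilson(2012)]{wilson} J.~B. Wilson. Existence, algorithms, and asymptotics of direct product decompositions, I. \emph{Groups Complex. Cryptol.}, 4, 2012.
\bibitem[Wimalawarne et~al.(2017)]{wym} K.~Wimalawarne, M.~Yamada, and H.~Mamitsuka. Convex coupled matrix and tensor completion. arXiv:1705.05197, 2017.
\bibitem[Yu and Xi(2022)]{yuxi} C.~L. Yu and X.~Xi. Tensor completion with nearly linear samples given weak side information. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 6(2), 2022.
\bibitem[Zhang(2019)]{cross} A.~Zhang. Cross: Efficient low-rank tensor completion. \emph{Ann. Statist.}, 47, 2019.
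\end{thebibliography}

\end{document}
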